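# A fixed shift stabilizes pipelined Conjugate Gradients on generic systems: all but $k+1$ eigenvalues work for $k$ steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pipelined Conjugate Gradients (CG) hides its global reduction behind its single matrix-vector product, but it amplifies rounding errors. Cools and Vanroose observed that a shift $\sigma$ in the auxiliary recurrences can cure this, and left open when such a shift exists. We prove that it exists generically.

Suppose that the distinct eigenvalues of the preconditioned matrix, scaled to norm at most one, are $\Delta$-separated, and that the normalized initial residual has a component of size at least $\omega$ in each eigenspace. Then all but at most $k+1$ eigenvalues are stabilizing shifts for $k$ steps, provided the local errors are below an inverse polynomial in $k$, $1/\Delta$, $1/\omega$ and the condition number. With such a shift, and for worst-case errors, the algorithm does not break down and satisfies Greenbaum's backward error model. Its attainable accuracy obeys the bound for classic CG up to a factor $1/\sigma$.

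Under the same assumptions we characterize the stabilizing shifts up to polynomial factors. A small random diagonal scaling and a random initial guess provide these assumptions, with high probability, for every positive definite system of order at least $k+2$. Any shift inside a sufficiently dense and sufficiently excited part of the spectrum is also stabilizing.

## 1. Introduction

The Conjugate Gradient method [16] is the standard Krylov subspace solver for large symmetric positive definite (SPD) systems $Ax=b$. Its $i$-th iterate lies in $x_0+\mathcal K_i(A,r_0)$, where
$$\mathcal K_i(A,r_0)=\operatorname{span}\{r_0,Ar_0,\dots,A^{i-1}r_0\}.$$
On parallel machines its dot products are often more expensive than its sparse matrix-vector product (SpMV). Chronopoulos and Gear [6] merged them into one reduction, and Ghysels and Vanroose [11] overlapped that reduction with the SpMV.

The overlap requires recurrences for vectors that classic CG computes directly. Multi-term recurrences can amplify rounding errors [15], and in pipelined CG they both reduce the attainable accuracy and delay convergence [2, 10]. Greenbaum, Liu and Chen [14] found numerically that the method violates the local relations on which the finite precision theory of Paige [21] and Greenbaum [12] rests. Remedies include residual replacement [10] and a second SpMV in every iteration [4]. The recurrences of [8] need neither, but their analysis is not a forward or backward error analysis.

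Cools and Vanroose [9] proposed a particularly economical remedy, which is to define the auxiliary vectors through $A-\sigma I$. This leaves the exact iterates, the number of SpMVs and the communication pattern unchanged. They selected $\sigma$ from the coefficients of an earlier run and recovered the accuracy of classic CG on their test problems. Their analysis does not show that a good shift exists. Nor does it show that a shift which suits one run suits the next, since the computed coefficients depend on the shift and on the rounding errors.

This paper answers both questions for the algorithm of [9], without modifying it.

1. **Stability (Theorem 3.1).** We define *anchored* shifts by a condition on the matrix and the initial residual alone. For such a shift and polynomially small local errors, the computed coefficients are those of exact CG on a small perturbation of a direct sum of copies of $A$. A conservation law then gives the classical accuracy bound, up to the factor $\|A\|/\sigma$.
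2. **Existence (Theorem 4.3).** Among any separated eigenvalues that are present in the initial residual, all but $k+1$ are anchored for $k$ steps. The possible exceptions are Fekete points. Nothing is assumed about the rest of the spectrum. After a small randomization, the result covers every SPD system of order $n\ge k+2$ (Corollary 4.4).
3. **Characterization (Theorem 4.5 and Proposition 4.6).** For a separated spectrum that is fully present in the residual, one exact-arithmetic quantity determines the worst-case amplification up to polynomial factors. This holds even when the computed coefficients are far from the exact ones.
4. **A priori selection (Theorem 4.7).** Every shift inside a dense, excited part of the spectrum is anchored. This includes the value $\sigma=4$ found in [9] for the Laplacian.

There are two main limitations. The run must be shorter than the number of distinct eigenvalues. The polynomial factors are worst-case bounds, so they show that logarithmically many bits suffice but do not certify double precision at realistic sizes.

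Several ingredients come from earlier work. Lemma 3.2 is a form of Greenbaum's theorem built on Paige's orthonormal augmentation [22]. Chen [3] recently gave a short derivation of such a backward model, and no novelty is claimed for the lemma. The matrix $Z_j$ below is a shifted version of one known from minimal residual methods [19]. Bounds on transfer matrices inside the absolutely continuous spectrum [18] and the late convergence of crowded eigenvalues [17] motivated Section 4. Chen and Trogdon [5] prove forward stability of Lanczos for regular spectral distributions, whereas forward stability is neither assumed nor obtained here.

## 2. The shifted pipelined CG algorithm

### 2.1. Recurrences and finite precision model

**Algorithm 1** (shifted preconditioned pipelined CG [9]). Set $r_0=b-Ax_0$, $u_0=M^{-1}r_0$ and $w_0=Au_0-\sigma r_0$. For $i=0,1,\dots$ compute
$$
\begin{aligned}
&\gamma_i=(r_i,u_i),\qquad \delta_i=(w_i+\sigma r_i,u_i),\qquad m_i=M^{-1}w_i,\qquad n_i=Am_i,\\
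&\beta_i=\gamma_i/\gamma_{i-1},\qquad \alpha_i=(\delta_i/\gamma_i-\beta_i/\alpha_{i-1})^{-1}\qquad(\beta_0=0,\ \alpha_0=\gamma_0/\delta_0),\\
&z_i=n_i+\beta_iz_{i-1},\qquad q_i=m_i+\beta_iq_{i-1},\qquad s_i=w_i+\beta_is_{i-1},\\
&t_i=r_i+\beta_it_{i-1},\qquad p_i=u_i+\beta_ip_{i-1},\\
&x_{i+1}=x_i+\alpha_ip_i,\qquad r_{i+1}=r_i-\alpha_is_i-\alpha_i\sigma t_i,\\
&u_{i+1}=u_i-\alpha_iq_i-\alpha_i\sigma p_i,\qquad w_{i+1}=w_i-\alpha_iz_i .
\end{aligned}
$$

Here $A$ and $M$ are SPD of order $n$. For the analysis, multiply $x,u,m,p,q$ by $M^{1/2}$ and the other vectors by $M^{-1/2}$, and replace $A$ by $M^{-1/2}AM^{-1/2}$. The preconditioner becomes the identity, although $u_i$ and $r_i$ are still computed separately. Norms are Euclidean in these variables. We scale so that
$$\|A\|\le1,\qquad 0<\sigma\le 1,\qquad\text{and put}\quad \kappa=1/\lambda_{\min}(A).$$

From now on the symbols denote computed quantities. Given $0<\epsilon\le\xi$, errors are *admissible* if they obey the following bounds.

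- A vector update $\sum c_ly_l$ has error at most $\epsilon\sum|c_l|\|y_l\|$.
- A product $Ay$ has error at most $\epsilon\|y\|$, and a dot product $(y,y')$ at most $\epsilon\|y\|\|y'\|$.
- A scalar operation has relative error at most $\epsilon$.
- Applying the preconditioner to $y$ has error at most $\xi\|y\|$.

The errors are otherwise arbitrary. For diagonal $M$, floating point arithmetic without underflow or overflow satisfies this model with $\epsilon$ and $\xi$ equal to the unit roundoff times a low-degree polynomial in $n$. For general $M$, the value of $\epsilon$ grows by at most the condition number of $M$. The separate parameter $\xi$ allows a low precision preconditioner.

We assume $r_0\ne0$ and write $v_0=r_0/\|r_0\|$.

### 2.2. Anchored shifts

Put $d_i=1/\alpha_i$. For a sequence of vectors $y_i$ define
$$(\mathcal Ty)_i=d_i(y_i-y_{i+1})-\beta_id_{i-1}(y_{i-1}-y_i).$$
Eliminating $s,t,p,q,z$ from Algorithm 1 gives, up to local errors,
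$$(\mathcal Tr)_i=w_i+\sigma r_i,\qquad(\mathcal Tu)_i=w_i+\sigma u_i,\qquad(\mathcal Tw)_i=Aw_i. \tag{2.1}$$
Consider the gaps $g_i=u_i-r_i$ and $h_i=w_i-(A-\sigma I)r_i$. By (2.1), again up to local errors,
$$(\mathcal Tg)_i=\sigma g_i,\qquad(\mathcal Th)_i=\sigma h_i. \tag{2.2}$$
The gaps therefore evolve like residual components belonging to an eigenvalue $\sigma$.

To write this in matrix form, let
$$\rho_0=\|r_0\|,\qquad\rho_i=\rho_{i-1}\sqrt{\beta_i},\qquad a_i=d_i+\beta_id_{i-1},\qquad\nu_i=d_i\rho_{i+1}/\rho_i .$$
Let $\underline T_j$ be the $(j+1)\times j$ tridiagonal matrix with diagonal entries $a_i$ and symmetric off-diagonal entries $-\nu_i$. Indices start at zero. Its leading square block $T_j$ has pivots $d_0,\dots,d_{j-1}$. Put
$$Z_j=[\,e_0,\ \underline T_j-\sigma\underline I\,],$$
where $\underline I$ is the rectangular identity. This square matrix is upper triangular with diagonal $1,-\nu_0,\dots,-\nu_{j-1}$. Direct substitution shows that
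$$\Big[\frac{y_0}{\rho_0},\dots,\frac{y_j}{\rho_j}\Big]Z_j=\Big[\frac{y_0}{\rho_0},\ \Big(\frac{(\mathcal Ty)_i-\sigma y_i}{\rho_i}\Big)_{i<j}\Big]. \tag{2.3}$$
The identity remains true if the last scaling factor $\rho_j$ is replaced by any positive number and $\nu_{j-1}$ is changed accordingly.

Thus $\|Z_j^{-1}\|$ measures the amplification of local errors relative to the current residual. The next definition describes it without reference to computed coefficients.

**Definition 2.1.** For a symmetric matrix $B$ and a unit vector $v$, let $\chi_k(B,v;\sigma)\in[1,\infty]$ be the least $\chi$ such that
$$c^2+\|y\|^2\le\chi^2\,\|cv+(B-\sigma I)y\|^2\qquad\text{for all }c\in\mathbb R,\ y\in\mathcal K_k(B,v). \tag{2.4}$$
The shift $\sigma$ is *$(\chi,\eta_0)$-anchored for $k$ steps* if
$$\chi_k(B,e_0\otimes v_0;\sigma)\le\chi$$
for every symmetric $B$ with $\|B-I\otimes A\|\le\eta_0$, where $I$ may have any order.

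If $\underline T_k$ comes from exact CG on $(B,v)$, then $\chi_k(B,v;\sigma)=\|Z_k^{-1}\|$.

## 3. Numerical stability analysis for anchored shifts

The letters $C$ and $c$ in estimates, and the constants in $O(\cdot)$, are absolute. For vectors and matrices, $O(\cdot)$ bounds the norm. No higher order terms are discarded.

**Theorem 3.1.** *There is a constant $C$ with the following property. Let $\sigma$ be $(\chi,\eta_0)$-anchored for $k\ge1$ steps, and suppose that*
$$\eta:=Ck^3\chi\,(\epsilon\sqrt\kappa+\xi)\le\min\{\eta_0,\ 1/(4\kappa)\}. \tag{3.1}$$
*Then, for all admissible errors, the following statements hold for $0\le i\le k$.*

*(i) The first $k$ iterations do not break down, and $\|g_i\|+\|h_i\|\le\eta k^{-2}\|r_i\|$.*

*(ii) There is a symmetric $B$ with $\|B-I\otimes A\|\le\eta$ such that exact CG on $B$, with initial residual $e_0\otimes r_0$, produces the computed $\alpha_0,\dots,\alpha_{k-1}$ and $\beta_1,\dots,\beta_{k-1}$. Its residuals $\tilde r_i$ satisfy $\big|\|r_i\|/\|\tilde r_i\|-1\big|\le\eta$. In particular,*
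$$\|r_i\|\le2\sqrt\kappa\,\|r_0\|\min_{\substack{\deg f\le i\\ f(0)=1}}\ \max_{\operatorname{dist}(\lambda,\operatorname{spec}A)\le\eta}|f(\lambda)|, \tag{3.2}$$
*where $\lambda$ is real.*

*(iii) With $X=\max\{\|A^{-1}b\|,\|x_0\|,\dots,\|x_k\|\}$,*
$$\|b-Ax_i-r_i\|\le\frac{Ck\epsilon X+\eta\|r_i\|}{\sigma}. \tag{3.3}$$

For classic CG the residual gap is $O(k\epsilon X)$ [13]. Once $r_i$ is small, (3.3) is the same bound divided by $\sigma$. This limiting accuracy involves none of $\kappa$, $\chi$ and $\xi$.

### 3.1. A backward model for perturbed Lanczos recurrences

**Lemma 3.2.** *Let $V=[v_0,\dots,v_j]$ have unit columns, with $j\ge1$, and let $T$ be symmetric tridiagonal of order $j+1$. Suppose that for $i<j$*
$$\|Av_i-VTe_i\|\le\varphi,\qquad|T_{ii}-(v_i,Av_i)|\le\varphi.$$

*(a) There are a symmetric $B$ with $\|B-I\otimes A\|\le150j^2\varphi$ and a matrix $Q$ with orthonormal columns such that $Qe_0=e_0\otimes v_0$ and $BQe_i=QTe_i$ for $i<j$.*

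*(b) Suppose also that the leading $j\times j$ block of $T$ has eigenvalues at least $\lambda>0$. If $y$ has nonzero entries and $(Ty)_i=0$ for $i<j$, then*
$$\Big\|\sum_{i\le l}y_iv_i\Big\|^2\le\Big(1+\frac{12j^2\varphi}{\lambda}\Big)\sum_{i\le l}y_i^2\qquad(l\le j).$$

*Proof.* Write $V^TV=I+U+U^T$ with $U$ strictly upper triangular. Let $P$ project onto the first $j$ coordinates, and put $f_i=Av_i-VTe_i$.

The commutator $[T,U]=TU-UT$ is upper triangular. For $i<l<j$ its $(i,l)$ entry equals that of $[T,V^TV]$, which is $(v_i,f_l)-(f_i,v_l)$. Its diagonal entries for $i<j$ are $\pi_{i-1}-\pi_i$, where $\pi_i=T_{i,i+1}(v_i,v_{i+1})$ and $\pi_{-1}=0$. The hypotheses give $|\pi_{i-1}+\pi_i|\le2\varphi$, so $|\pi_i|\le2j\varphi$. Therefore
$$\|[T,U]P\|\le6j\varphi. \tag{3.4}$$

(a) Following [22], put $K=(I+U)^{-1}$, $S=I-K$ and $Y=VK$. Then $Y^TY=I-S^TS$, so $\|Y\|,\|S\|\le1$ and $\|K\|\le2$.

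Let $Q$ consist of the blocks $Y,YS,\dots,YS^j$ stacked vertically. Since $S$ is strictly upper triangular, $S^{j+1}=0$. Hence $Q^TQ=I$ by telescoping, and $Qe_0=e_0\otimes v_0$.

Both $K$ and $S$ preserve the range of $P$, and
$$[T,S]=K[T,U]K,\qquad AY-YT=(AV-VT)K-Y[T,U]K.$$
Thus $\|[T,S]P\|\le24j\varphi$ and $\|(AY-YT)P\|\le14j\varphi$.

Block $m$ of $R=((I\otimes A)Q-QT)P$ equals
$$(AY-YT)S^mP+\sum_{l<m}YS^{m-1-l}[T,S]S^lP .$$
For fixed $l$, the blocks $YS^{m-1-l}$ form part of $Q$. Consequently
$$\|R\|\le14j\sqrt{j+1}\,\varphi+24j^2\varphi\le50j^2\varphi.$$
With $Q'=QP$, the matrix $Q'^TR$ is symmetric. The matrix
$$B=I\otimes A-RQ'^T-Q'R^T+Q'(Q'^TR)Q'^T$$
has the required properties.

(b) Let $y^{(l)}$ be $y$ with the entries after position $l$ set to zero, and let $\zeta_i=y^TUe_i/y_i$. For $l<j$,
$$Ty^{(l)}=T_{l,l+1}(y_le_{l+1}-y_{l+1}e_l).$$
The vector $Uy^{(l)}$ vanishes from position $l$ onward, so
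$$y^{(l)T}[T,U]y^{(l)}=(\zeta_{l+1}-\zeta_l)\,y^{(l)T}Ty^{(l)}.$$
By (3.4), $|\zeta_{l+1}-\zeta_l|\le6j\varphi/\lambda$. The claim follows from $\zeta_0=0$ and $\|Vy^{(l)}\|^2=\sum_{i\le l}y_i^2(1+2\zeta_i)$. ∎

### 3.2. Propagation of the local rounding errors

We now prove Theorem 3.1(i) and (ii). Small gaps yield a backward model, anchoring bounds $\|Z^{-1}\|$ for that model, and this bound keeps the next gaps small.

Put $\epsilon_1=\epsilon\sqrt\kappa+\xi$ and $\theta=C_1k\chi\epsilon_1$. We first choose $C_1$ large, and then choose $C$ much larger. By (3.1), $k^2\kappa\theta$ is then below any required absolute constant. The constants in $O(\cdot)$ do not depend on $C_1$.

The induction hypothesis, for $0\le j\le k$, is

> $(H_j)$ The first $j$ iterations are defined, and $\operatorname{spec}T_j\subset[1/(2\kappa),2]$. For $i\le j$ we have $r_i\neq0$ and $\|g_i\|+\|h_i\|\le\theta\|r_i\|$.

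The initialization gives $(H_0)$. Assume $(H_j)$ with $j<k$, and put $v_i=r_i/\|r_i\|$.

**Step 1: the scalars.** For $i\le j$ we have $\gamma_i=(1+O(\theta))\|r_i\|^2>0$. The product of the $\beta$'s telescopes up to a factor $1+O(k\epsilon)$. Therefore
$$\rho_i=(1+O(\theta))\|r_i\|,\qquad\delta_i/\gamma_i=(v_i,Av_i)+O(\theta).$$
Whenever $\alpha_i$ is defined and $\beta_id_{i-1}\le2$, its formula gives
$$a_i=(v_i,Av_i)+O(\theta). \tag{3.5}$$
This applies to all $i<j$, because the pivots of $T_j$ are positive and $a_i\le2$.

**Step 2: the local errors.** Let $i\le j$ be an index for which $\alpha_i$ is defined and $\operatorname{spec}T_{i+1}\subset[1/(2\kappa),2]$. So far this is known for $i<j$. Then $0<d_l\le2$ for $l\le i$.

Put $\tau_i=\sum_{l\le i}\rho_i/\rho_l$. The vector $y=(\rho_i/\rho_l)_{l\le i}$ satisfies $y^TT_{i+1}y=d_i$. Hence $\|y\|^2\le4\kappa$ and $\tau_i\le2\sqrt{k\kappa}$.

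The vectors $r_i,u_i,w_i,m_i,n_i$ are $O(\rho_i)$. Unrolling the recurrences shows that $s_i,t_i,p_i,q_i,z_i$ are $O(\rho_i\tau_i)$. Note also that $\beta_i\rho_{i-1}\tau_{i-1}\le\rho_i\tau_i$. The errors in these five updates are therefore $O(\epsilon\rho_i\tau_i)$.

The errors in the updates of $r,u,w$ enter (2.1) with the factor $d_i$, or with the factor $\beta_id_{i-1}$ if they were made in the preceding iteration. These contributions are also $O(\epsilon\rho_i\tau_i)$. The preconditioner contributes $O(\xi\rho_i)$. Thus
$$\text{(2.1) and (2.2) hold at index } i \text{ with errors } O(\sqrt k\,\epsilon_1\rho_i). \tag{3.6}$$
The first relation in (2.1) now gives $\nu_i=O(1)$ and
$$Av_i=a_iv_i-\nu_iv_{i+1}-\nu_{i-1}v_{i-1}+O(\theta). \tag{3.7}$$
For $i=j$, read (3.7) with $\rho_{j+1}$ replaced by $\|r_{j+1}\|$. If $r_{j+1}=0$, take $\nu_j=0$ and any unit vector $v_{j+1}$.

**Step 3: the next pivot.** Extend the relations (3.7) for $i<j$ by the exact relation
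$$Av_j=a'v_j-\nu'v'-\nu_{j-1}v_{j-1},\qquad a'=(v_j,Av_j),$$
which defines $\nu'\ge0$ and a unit vector $v'$. Apply Lemma 3.2(a) with $\varphi=O(\theta)$. It shows that the tridiagonal matrix with diagonal $a_0,\dots,a_{j-1},a'$ is a compression of a matrix within $\eta$ of $I\otimes A$. Its spectrum thus lies in $[3/(4\kappa),5/4]$, and its last pivot satisfies
$$a'-\beta_jd_{j-1}\ge3/(4\kappa).$$
In particular $\beta_jd_{j-1}\le1$. The number that the algorithm inverts to obtain $\alpha_j$ differs from this pivot by $O(\theta)$, so it is positive.

Hence (3.5) holds for $i=j$, and $\operatorname{spec}T_{j+1}\subset[1/(2\kappa),2]$. Step 2 now applies to $i=j$ as well.

**Step 4: the next gaps.** Apply Lemma 3.2(a) to (3.5) and (3.7) for $i\le j$. It yields $B$ and $Q$ with $\|B-I\otimes A\|\le\eta\le\eta_0$. Since $\nu_0,\dots,\nu_{j-1}>0$, the first $j+1$ columns of $Q$ form an orthonormal basis of $\mathcal K_{j+1}(B,e_0\otimes v_0)$.

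In the basis $Q$, inequality (2.4) says that $Z_{j+1}$ is invertible and $\|Z_{j+1}^{-1}\|\le\chi$. In particular $\nu_j\ne0$, so $r_{j+1}\ne0$.

Let $G=[g_0/\rho_0,\dots,g_j/\rho_j,\ g_{j+1}/\|r_{j+1}\|]$. By (2.3) and (3.6), each of the at most $k+1$ columns of $GZ_{j+1}$ is $O(\sqrt k\,\epsilon_1)$. Therefore $\|G\|=O(k\chi\epsilon_1)$, which is at most $\theta/2$ for large $C_1$. The same argument applies to the $h_i$. This proves $(H_{j+1})$, and hence (i).

For (ii), take $B$ from Step 4 with $j=k-1$, and set $\rho_k=\|r_k\|$. Up to signs, the Lanczos matrix of $(B,e_0\otimes v_0)$ is $\underline T_k$. Exact CG on $B$ therefore has step lengths $1/d_i$ and residual norms $\rho_i$. The condition number of $B$ is at most $5\kappa/3$, so the usual minimax bound gives (3.2). ∎

### 3.3. A conservation law and the attainable accuracy

It remains to prove (iii). Define
$$\Phi_i=\sigma(b-Ax_i)-Au_i+w_i=\sigma(b-Ax_i-r_i)+h_i-Ag_i. \tag{3.8}$$
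Let $\delta_i^x,\delta_i^u,\delta_i^w,\delta_i^q,\delta_i^z$ be the errors in the corresponding updates of iteration $i$. In $\Phi_{i+1}-\Phi_i$ the two terms containing $p_i$ cancel. We obtain
$$
\begin{aligned}
\Phi_{i+1}-\Phi_i&=\alpha_i(Aq_i-z_i)-\sigma A\delta^x_i-A\delta_i^u+\delta_i^w,\\
Aq_i-z_i&=\beta_i(Aq_{i-1}-z_{i-1})+E_i,
\end{aligned} \tag{3.9}
$$
where $E_i=Am_i-n_i+A\delta_i^q-\delta_i^z$. The amplified gaps $g_i$ and $h_i$ do not occur in (3.9).

Let $\tilde p_l=\rho_l^2\sum_{i\le l}\tilde r_i/\rho_i^2$ be the search directions of exact CG on $B$, and put $P_l=\|\tilde p_l\|$. Lemma 3.2(b), with $y_i=1/\rho_i$, gives
$$\rho_l^2\sum_{i\le l}v_i/\rho_i=O(P_l).$$
By their recurrences, $p_l$, $q_l$ and $z_l$ are the images of this vector under $I$, $A-\sigma I$ and $A(A-\sigma I)$, up to errors $O(\theta\rho_l\tau_l)$. Since $\rho_l\tau_l\le\sqrt k\,P_l$, all three are $O(P_l)$. From $P_l^2=\rho_l^2+\beta_l^2P_{l-1}^2$ it follows that $E_l=O(\epsilon P_l)$.

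The Euclidean norm of the exact CG error $B^{-1}\tilde r_l$ is nonincreasing [16]. Initially it is at most $2\|A^{-1}r_0\|=O(X)$. In particular $\rho_l=O(X)$.

Continue exact CG to termination, with step lengths $\tilde\alpha_i$. Then $B^{-1}\tilde r_l=\sum_{i\ge l}\tilde\alpha_i\tilde p_i$. For $i\ge l$, the orthogonal projection of $\tilde p_i$ onto $\operatorname{span}\{\tilde r_0,\dots,\tilde r_l\}$ is $(\|\tilde r_i\|^2/\rho_l^2)\,\tilde p_l$. All coefficients are positive, so
$$c_lP_l=O(X),\qquad\text{where}\quad c_l=\sum_{i=l}^{k-1}\alpha_i\rho_i^2/\rho_l^2\ \ge\ \alpha_l .$$

Consequently $\delta_i^x,\delta_i^u,\delta_i^w$ are $O(\epsilon X)$, and
$$\sum_{i<k}\alpha_i\|Aq_i-z_i\|\le\sum_{l<k}c_l\|E_l\|=O(k\epsilon X).$$
Also $\Phi_0=O(\epsilon X)$, because $w_0$ is formed from the computed $u_0$. Summing (3.9) gives $\Phi_i=O(k\epsilon X)$. Now (3.8) and (i) imply (3.3). ∎

## 4. Selection of the shift

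Let $\mu$ be the spectral measure of $(A,v_0)$. That is, $\mu(J)$ is the squared norm of the part of $v_0$ that belongs to eigenvalues in $J$. For a pair $(B,v)$ and a polynomial $f$, write $\|f\|=\|f(B)v\|$.

### 4.1. All but $k+1$ eigenvalues are anchored

We first relate $\chi_k$ to the values of polynomials near $\sigma$.

**Lemma 4.1.** *Let $\chi=\chi_k(B,v;\sigma)$, and let $f$ range over the real polynomials of degree at most $k$.*

*(a) If $|f(z)|\le L\|f\|$ for all $f$ on the complex disk $|z-\sigma|\le\varrho$, where $0<\varrho\le1$, then $\chi\le4L/\varrho$.*

*(b) If $\chi<\infty$, then $|f(z)|\le2\chi\|f\|$ for $|z-\sigma|\le1/(2\chi)$.*

*Proof.* Write $f(x)=f(\sigma)+(x-\sigma)g(x)$. Then (2.4) reads $f(\sigma)^2+\|g\|^2\le\chi^2\|f\|^2$.

(a) Taking $f=1$ shows that $L\ge1$. The maximum principle inside the disk and the triangle inequality outside it give
$$|g(x)|\le(|f(x)|+2L\|f\|)/\varrho.$$
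Thus $\|g\|\le3L\|f\|/\varrho$, while $|f(\sigma)|\le L\|f\|$.

(b) Inequality (2.4) extends to complex coefficients. Write $f(x)=f(z)+(x-z)g_z(x)$, so that $f(z)+(x-\sigma)g_z=f+(z-\sigma)g_z$. The number $W=(|f(z)|^2+\|g_z\|^2)^{1/2}$ then satisfies $W\le\chi\|f\|+W/2$. ∎

Rounding errors can split an eigenvalue into a cluster, but they cannot remove its spectral mass.

**Lemma 4.2.** *Suppose that $\mu([\lambda-\varrho,\lambda+\varrho])\ge\omega^2$ and that $B$ is symmetric with $\|B-I\otimes A\|\le\varrho\omega/2$. Then the spectral measure of $(B,e_0\otimes v_0)$ gives mass at least $\omega^2/4$ to $[\lambda-2\varrho,\lambda+2\varrho]$.*

*Proof.* Let $\Pi$ be the spectral projector of $I\otimes A$ on the first interval, and let $\tilde\Pi$ be that of $B$ on the second. The matrix $W=\Pi(I-\tilde\Pi)$ satisfies
$$W(B-\lambda I)=(I\otimes A-\lambda I)W+\Pi(B-I\otimes A)(I-\tilde\Pi).$$
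Hence $2\varrho\|W\|\le\varrho\|W\|+\varrho\omega/2$, that is, $\|W\|\le\omega/2$. For $v=e_0\otimes v_0$ we get $\omega\le\|\Pi v\|\le\|\tilde\Pi v\|+\omega/2$. ∎

Let $\Lambda$ be a finite set. A *Fekete subset* $F=\{\lambda_0,\dots,\lambda_k\}$ maximizes $\prod_{i<l}|\lambda_i-\lambda_l|$ among the subsets of size $k+1$. Its Lagrange polynomials $\ell_i$ satisfy $|\ell_i|\le1$ on $\Lambda$, since otherwise exchanging one point would increase the product.

**Theorem 4.3.** *Let $\Lambda\subset(0,1]$ consist of at least $k+2$ points with mutual distances at least $\Delta$. Put $\varrho=\Delta/(16k)$, and suppose that*
$$\mu([\lambda-\varrho,\lambda+\varrho])\ge\omega^2>0\qquad\text{for all }\lambda\in\Lambda.$$
*Let $F$ be a Fekete subset of size $k+1$. Then every $\sigma$ within distance $\varrho$ of $\Lambda\setminus F$ is $(\chi,\eta_0)$-anchored for $k$ steps, with*
$$\chi=\frac{256\,k\sqrt{k+1}}{\Delta\,\omega},\qquad\eta_0=\frac{\Delta\,\omega}{32k}.$$

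*Proof.* Fix $B$ as in Definition 2.1 and a real polynomial $f$ of degree at most $k$. Let $\tilde\lambda_i$ minimize $|f|$ on $[\lambda_i-2\varrho,\lambda_i+2\varrho]$. These intervals are disjoint, so Lemma 4.2 gives
$$\sum_{i=0}^k|f(\tilde\lambda_i)|^2\le4\|f\|^2/\omega^2. \tag{4.1}$$
Let $\tilde\ell_i$ be the Lagrange polynomials of the points $\tilde\lambda_i$.

Choose $\lambda\in\Lambda\setminus F$ with $|\sigma-\lambda|\le\varrho$, and let $|z-\sigma|\le\varrho$. Every factor in the numerator and denominator of $\ell_i(\lambda)$ has modulus at least $\Delta$. In passing to $\tilde\ell_i(z)$, each factor changes by at most $4\varrho=\Delta/(4k)$. Therefore
$$|\tilde\ell_i(z)|\le\Big(\frac{1+1/(4k)}{1-1/(4k)}\Big)^k|\ell_i(\lambda)|\le2. \tag{4.2}$$
Lagrange interpolation and (4.1) give $|f(z)|\le4\sqrt{k+1}\,\|f\|/\omega$. Apply Lemma 4.1(a). ∎

For these shifts, condition (3.1) holds as soon as
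$$\epsilon\sqrt\kappa+\xi\le c\,k^{-9/2}\Delta\omega\,\min\{\Delta\omega/k,\ 1/\kappa\}. \tag{4.3}$$

The set $F$ depends only on $\Lambda$ and $k$. If $|\Lambda|=k+2$, the point outside $F$ is a minimizer of
$$\prod_{\lambda'\in\Lambda\setminus\{\lambda\}}|\lambda-\lambda'|.$$
This gives an explicit rule: *shift by the most crowded eigenvalue*. It contrasts with the choice of shifts for Newton bases [1], which are spread over the spectrum in the manner of Fekete points.

The set $\Lambda$ may be taken at the top of the spectrum. If it contains $k+2$ points above a fixed fraction of $\|A\|$, the factor $1/\sigma$ in (3.3) becomes a constant.

### 4.2. Arbitrary positive definite systems

The hypotheses of Theorem 4.3 can be enforced by a small randomization that does not change the solution. We use Minami's estimate [20] in the general form given in [7]:

> Let $H$ be a fixed real symmetric matrix of order $n$ plus a diagonal matrix with independent entries whose densities are at most $D$. Then $H$ has two or more eigenvalues in a given interval $J$ with probability at most $(\pi Dn|J|)^2$.

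**Corollary 4.4.** *Let $A$ be any SPD matrix of order $n\ge k+2$, with $\|A\|\le1$ and $\kappa=1/\lambda_{\min}(A)$ before preconditioning. Let $b\ne0$ and $s,p\in(0,1)$. Choose $M$ diagonal with independent entries uniform in $[1,1+s]$. Independently, choose $M^{1/2}x_0$ Gaussian with mean zero and covariance $\|b\|^2I/n$. Suppose that*
$$\xi\le c\,s^2p^5n^{-15}\kappa^{-5}.$$
*Then, with probability at least $1-p$, all but at most $k+1$ of the $n$ eigenvalues of $M^{-1}A$ are shifts to which Theorem 3.1 applies, for all admissible errors. The eigenvalues of the matrix $B$ lie within $2s$ of those of the original matrix $A$.*

*Proof.* The $l$-th eigenvalue of $M^{-1}A$ lies in $[\lambda_l(A)/(1+s),\lambda_l(A)]$. Let $0<\delta\le s$.

Suppose that $M^{-1}A$ has two eigenvalues in $[\lambda,(1+\delta)\lambda]$. By Sylvester's law of inertia and $M\preceq2I$, the matrix $A/\lambda-M$ then has two eigenvalues in $[0,2\delta]$. For fixed $\lambda$ this has probability $O(n^2\delta^2/s^2)$.

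Let $\lambda$ run through a geometric grid of ratio $1+\delta/3$ in each of the $n$ ranges above. There are $O(ns/\delta)$ grid points. Hence, outside an event of probability $O(n^3\delta/s)$, consecutive eigenvalues have ratio at least $1+\delta/3$. With probability at least $1-p/2$ we may thus take
$$\Delta=c\,ps/(n^3\kappa).$$

Given $M$, each eigencomponent of the exact transformed initial residual is Gaussian, with standard deviation at least $\|b\|/(2\kappa\sqrt n)$. With probability at least $1-p/2$, all components exceed $cp\|b\|/(\kappa n^{3/2})$ in modulus and $\|M^{1/2}x_0\|\le2\|b\|/\sqrt p$. The rounding error in $r_0$ is then $O(\epsilon\|b\|/\sqrt p)$, which is less than half of this lower bound. We may thus take
$$\omega=c\,p^{3/2}/(\kappa n^{3/2}).$$

The assumption on $\xi$ implies (4.3), and $\eta\le\eta_0\le s$. ∎

The scaling can therefore be as small as $\sqrt\xi$ times a polynomial in $n$, $\kappa$ and $1/p$.

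### 4.3. Characterization of the stabilizing shifts

The next theorem is a rigorous counterpart of the a posteriori rule of [9]. A shift that suits the exact coefficients for one starting vector also suits every finite precision run, from every starting vector that excites the whole spectrum.

**Theorem 4.5.** *Let the distinct eigenvalues of $A$ be $\Delta$-separated, and let $v_0$ have a component of norm at least $\omega$ in each eigenspace. Let $v_*$ be any unit vector with $\chi_*=\chi_k(A,v_*;\sigma)<\infty$, and put $R=\min\{1/(2\chi_*),\Delta/4\}$. Then $\sigma$ is $(\chi,\eta_0)$-anchored for $k$ steps, with*
$$\chi=\frac{64\sqrt{k+1}\,\chi_*}{R\,\omega},\qquad\eta_0=\frac{R\,\omega}{64k}.$$

*Proof.* Finiteness of $\chi_*$ forces $\dim\mathcal K_{k+1}(A,v_*)=k+1$, because a minimal polynomial of degree at most $k$ would violate (2.4). So the spectrum has a Fekete subset $F$ of size $k+1$.

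Its Lagrange polynomials satisfy $\|\ell_i(A)v_*\|\le1$. By Lemma 4.1(b), $|\ell_i(z)|\le2\chi_*$ for $|z-\sigma|\le R$.

At most one point of $F$ lies within $5R/4$ of $\sigma$. Hence one of the circles $|z-\sigma|=R/2$ and $|z-\sigma|=R$ has distance at least $R/4$ from $F$.

Take $\varrho=R/(32k)$, and choose $B$, $f$ and $\tilde\lambda_i$ as in (4.1). On that circle, the comparison of factors used for (4.2) gives $|\tilde\ell_i(z)|\le2|\ell_i(z)|\le4\chi_*$. Therefore
$$|f(z)|\le8\chi_*\sqrt{k+1}\,\|f\|/\omega$$
on the circle, and by the maximum principle also for $|z-\sigma|\le R/2$. Apply Lemma 4.1(a). ∎

The theorem uses the exact Lanczos matrix of $v_*$. It makes no claim about coefficients from a preliminary run that has lost orthogonality.

In the other direction, the amplification $\chi_*$ does occur in the model of Section 2.1.

**Proposition 4.6.** *Let $n\ge k+2$ and $\chi_*=\chi_k(A,v_0;\sigma)<\infty$. There are admissible errors for which*
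$$\max_{i\le k}\frac{\|g_i\|}{\|r_i\|}\ge\frac{\sigma\epsilon\chi_*}{\sqrt{k+1}}.$$

*Proof.* Let $Z_k$ and $\rho_i$ come from exact CG. Choose a unit vector $\zeta\in\mathbb R^{k+1}$ with $\|\zeta^TZ_k^{-1}\|=\chi_*$, and a unit vector $y\perp\mathcal K_{k+1}(A,r_0)$. Commit only the following errors:

- the error $g_0=\sigma\epsilon\zeta_0\rho_0y$ in $u_0$;
- the error $-Ag_0$ in the product $Au_0$;
- the error $\epsilon\zeta_{i+1}\rho_iy$ in $p_i$, for $i<k$.

By induction, each $g_i$ is a multiple of $y$ and does not affect the dot products. Thus $\alpha_i,\beta_i,r_i,w_i$ keep their exact values. Moreover $\|u_i\|\ge\rho_i$, so the errors are admissible.

We have $(\mathcal Tg)_i-\sigma g_i=\sigma\epsilon\zeta_{i+1}\rho_iy$. By (2.3),
$$[g_0/\rho_0,\dots,g_k/\rho_k]=\sigma\epsilon\,y\,\zeta^TZ_k^{-1}.$$
This matrix has norm $\sigma\epsilon\chi_*$, and the claim follows. ∎

Take $v_*=v_0$ and $\xi=\epsilon$, and assume the hypotheses of both results together with (3.1). The worst-case relative gap then satisfies
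$$\frac{\sigma\chi_*}{\sqrt{k+1}}\ \le\ \frac1\epsilon\,\sup_{\text{errors}}\ \max_{i\le k}\frac{\|g_i\|+\|h_i\|}{\|r_i\|}\ \le\ \frac{Ck^{3/2}\sqrt\kappa}{\omega}\,\chi_*\Big(\chi_*+\frac1\Delta\Big),$$
where $r_0$ is held fixed.

### 4.4. Shifts in a dense part of the spectrum

Where the spectrum is dense, no eigenvalue has to be located.

**Theorem 4.7.** *Let $0<D\le1$ and $\varrho=D/(50k)$. Suppose that $\mu([\lambda-\varrho,\lambda+\varrho])\ge\omega^2>0$ whenever $|\lambda-\sigma|\le D$. Then $\sigma$ is $(\chi,\eta_0)$-anchored for $k$ steps, with*
$$\chi=\frac{160k}{D\omega},\qquad\eta_0=\frac{D\omega}{100k}.$$

*Proof.* Fix $B$ and $f\ne0$ as before, and map $[\sigma-D,\sigma+D]$ affinely onto $[-1,1]$. By Lemma 4.2, every point of $[-1,1]$ is within $1/(25k)$ of a point at which $|f|\le2\|f\|/\omega$.

We localize with a weight, a standard device in weighted approximation [23]. Put $G(x)=f(x)(1-x^2)^k$ and $\Gamma=\max_{[-1,1]}|G|$. Then $|f|\le(4/3)^k\Gamma$ on $[-\frac12,\frac12]$. The extremal growth of Chebyshev polynomials gives $|f|\le(16/3)^k\Gamma$ on $[-1,1]$. Hence $\Gamma$ is attained at a point with $1-x^2\ge3/16$, so that $|x|<0.91$.

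Bernstein's inequality gives $|G'|\le10k\Gamma$ on $[-0.95,0.95]$. Within distance $1/(25k)$ of the maximizer we therefore have $|f|\ge|G|\ge\Gamma/2$. It follows that $\Gamma\le4\|f\|/\omega$.

For complex $|z|\le1/(4k)$, the Bernstein–Walsh inequality gives
$$|G(z)|\le\big(|z|+\sqrt{1+|z|^2}\big)^{3k}\,\Gamma\le e^{3/4}\Gamma,$$
while $|1-z^2|^k\ge15/16$. Thus $|f(z)|\le10\|f\|/\omega$. Apply Lemma 4.1(a) with radius $D/(4k)$. ∎

The hypothesis is local. Outliers elsewhere in the spectrum may cause a complete loss of orthogonality without affecting the conclusion.

## 5. Model problems

### 5.1. The two-dimensional Laplacian

The first benchmark of [9] is the five-point Laplacian on an $N\times N$ grid, with $b_j=1/N$, $x_0=0$ and no preconditioner. The unscaled spectrum lies in $(0,8)$, and the shift selected there was $4$.

**Corollary 5.1.** *Let $N$ be sufficiently large and $e^{-c\sqrt N}\le\epsilon=\xi\le N^{-15}$. For every unscaled shift in $[3.5,4.5]$ and all admissible errors, Algorithm 1 reaches*
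$$\|b-Ax_k\|=O(k\epsilon\|A\|X)$$
*after $k=O(N\log(1/\epsilon))$ iterations.*

*Proof.* Put $\vartheta_a=\pi a/(N+1)$ and $y_a=2-2\cos\vartheta_a$. The eigenvalues are $y_a+y_{a'}$. For odd $a$ and $a'$, the corresponding component of $b$ is
$$\frac{2}{N(N+1)}\cot\frac{\vartheta_a}2\,\cot\frac{\vartheta_{a'}}2 .$$
The values $y_a$ with odd $a$ are $O(1/N)$-dense in $[0,4]$. Within $O(1/N)$ of either endpoint they are $O(N^{-3/2})$-dense.

For $\lambda\in[3,4]$ choose an odd $a$ with $\lambda-y_a\in[0,O(1/N)]$. For $\lambda\in[4,5]$ choose it with $\lambda-y_a\in[4-O(1/N),4]$. In both cases there is an odd $a'$ with
$$|\lambda-y_a-y_{a'}|=O(N^{-3/2}).$$
One of the two cotangents is at least $c$, and the other is at least $c/N$.

After division of $A$ by $8$, Theorem 4.7 therefore applies with $D=1/16$ and $\omega=cN^{-3}$, for all $k\le cN^{3/2}$. The rounding error in $r_0$ is negligible compared with $\omega$. Since $\kappa=O(N^2)$, condition (3.1) follows from $k^5N^7\epsilon\le c$.

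Both restrictions hold for $k=\lceil CN\log(1/\epsilon)\rceil$. The Chebyshev bound in (3.2) gives $\|r_k\|\le\epsilon\|b\|$, and (3.3) completes the proof. ∎

### 5.2. Equally spaced eigenvalues

The number of exceptions in Theorem 4.3 is asymptotically sharp. Take $\lambda_i=(i+1)/(k+2)$ for $0\le i\le k+1$, with equal weights, and let $m=\lfloor k/2\rfloor$. Test (2.4) at $\sigma=\lambda_i$, where $i\notin\{m,m+1\}$, with
$$f(x)=\prod_{l\ne m,m+1}(x-\lambda_l).$$
This polynomial vanishes at all eigenvalues except $\lambda_m$ and $\lambda_{m+1}$. The quotient $f(x)/(x-\lambda_i)$ takes the value $f'(\lambda_i)$ at $\lambda_i$. Evaluating these three products gives
$$\chi_k(A,v_0;\lambda_i)\ \ge\ \frac ck\binom{k+1}{m}\Big/\binom{k+1}{i}\ \ge\ c\,k^{-3/2}\exp\frac{2\big(i-\frac{k+1}2\big)^2}{k+1}.$$
Hence $\chi_k\ge\exp(k^{1/3})$ at all but $O(k^{2/3})$ of the eigenvalues, although $1/\Delta$ and $1/\omega$ are $O(k)$. By Proposition 4.6, these $k-o(k)$ shifts admit superpolynomial amplification.

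## 6. Conclusion

In shifted pipelined CG, the gaps in the auxiliary vectors behave like residual components at an eigenvalue $\sigma$. They stay small relative to the residual as long as the Krylov process cannot resolve the spectrum near $\sigma$. Among separated eigenvalues present in the initial residual, $k$ steps can resolve at most $k+1$, whatever the rounding errors are.

Each of the remaining eigenvalues is therefore a stabilizing shift when the local errors are polynomially small. It gives Greenbaum's convergence bound, and the accuracy of classic CG up to the factor $\|A\|/\sigma$, with one SpMV and one overlapped reduction per iteration. The analysis does not cover deeper pipelines or runs longer than the number of distinct eigenvalues, and the exponents in (3.1) are not claimed to be optimal.
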